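\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sP}{\mathsf P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\Cdet}{C_{\mathrm{det}}}

\begin{document}

\title{Entanglement-assisted capacities against an omniscient jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entanglement-assisted communication against a jammer from whom the sender can hide nothing. The jammer knows the code and the message, and it receives everything that the sender holds after encoding and everything that the channel leaks. It has no access to the receiver's half of the entanglement. The worst-case error must vanish as the block length $n$ grows. For finite-dimensional quantum channels without cost constraints, we prove single-letter formulas for the quantum and classical capacities. For finite classical input and jamming alphabets, where we also allow a cost constraint on the jammer, we find a sharp threshold: Schmidt rank $\omega(n)$ is as good as unlimited entanglement, and Schmidt rank $o(n)$ gives no gain in capacity over deterministic codes. In particular, for every $0<p<1/2$, a supply of $\log n+\omega(1)$ ebits raises the capacity of a classical binary channel with $pn$ worst-case bit flips to the Shannon value $1-h(p)$. Without entanglement this capacity is strictly smaller, and it is zero for $p\geq1/4$.
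\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} binary channel that flips each bit independently with probability $0<p<1/2$ has capacity $1-h(p)$, where $h$ is the binary entropy~\cite{shannon}. Suppose instead that up to $pn$ out of $n$ bits are flipped by a jammer who knows all that the sender knows. Reliable communication then requires a code of minimum distance greater than $2\lfloor pn\rfloor$. Finding the best rate of such codes is a central problem of coding theory. That rate is strictly below $1-h(p)$, and it vanishes for $p\geq1/4$~\cite{ms}.

This is an instance of the capacity $\Cdet$ of an arbitrarily varying channel $W(y|x,s)$ under deterministic codes and maximal error. No general formula for $\Cdet$ is known, and it includes Shannon's zero-error capacity as a special case~\cite{ahlswede70}. The problem becomes solvable if the receiver may output a list~\cite{ahlswede93,sg12}, or if the users share a key that is hidden from the jammer~\cite{langberg,sg10}. In both cases the capacity is
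\begin{equation}\label{eq:intro-classical}
\overline C=\max_{P_X}\min_{P_{S|X}}I(X:Y).
\end{equation}
Randomness that the jammer can see is of no use: one can fix its best value and discard the worse half of the messages.

For quantum channels, shared entanglement leads to formulas as simple as Shannon's~\cite{bsst}. Berta, Gharibyan and Walter~\cite{bgw} showed that this remains so for an unknown channel. The entanglement-assisted quantum capacity of a compound channel $\{\cN^i\}_{i}$ is
\begin{equation}\label{eq:bgw}
Q_E=\frac12\sup_\psi\inf_i I(R:B)_{\cN^i(\psi)},
\end{equation}
where $\psi_{RA}$ ranges over pure states. They conjectured the corresponding formula for arbitrarily varying quantum channels, and they asked how much entanglement is needed. The conjecture was proved in~\cite{bjk} and extended to entangled jamming signals in~\cite{belzig,cyb}. In all these models the jammer obtains no system from the sender. Measuring ebits therefore produces a secret key, which is the resource that already solves the classical problem. It remained unclear what entanglement is worth when secrecy is unavailable.

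In this paper we show that secrecy can be given up at no cost in capacity. Our jammer is \emph{omniscient}: it gets the message (or its purification), everything the sender has left after encoding, and a quantum system $L$ leaked by each channel use. It then chooses a joint jamming signal for the whole block. For finite-dimensional channels without cost constraints we prove that
\begin{equation}\label{eq:intro-main}
C_{E,OJ}=2Q_{E,OJ}=\max_\psi\min_{\cJ}I(R:B)_{\cN^{\cJ}(\psi)},
\end{equation}
where $\cN^\cJ$ is the channel obtained when the jammer answers the leak of a single use by the quantum operation $\cJ$. Thus the omniscient jammer does no more harm than a choice of channel from the compound $\{\cN^\cJ\}_\cJ$.

Unlike~\eqref{eq:bgw}, this result departs from its classical counterpart. For a classical channel it says that entanglement raises the capacity from $\Cdet$ to $\overline C$. We prove this also under a cost constraint, and we show that the change takes place at $\log n$ ebits. With slightly more entanglement than that, worst-case bit flips can be uniquely decoded, with vanishing error, at every rate below $1-h(p)$.

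\paragraph*{Prior work}
Selecting from a list by a short hidden tag is due to Guruswami~\cite{guruswami} and Langberg~\cite{langberg}; Leung and Smith~\cite{ls} did this for quantum codes. For classical-quantum channels and a jammer who knows the codeword, the analogue of~\eqref{eq:intro-classical} was obtained in~\cite{bcc} with shared randomness unknown to the jammer. Entanglement-assisted coding against adversarially chosen Kraus operators, with a private encoder, was treated in~\cite{dsw}. Closest in method is the work of Ma, Tan and Wright~\cite{mtw}. They showed that Haar-random quantum codes, without any key, approximately correct the span of a set of orthogonal unitary errors up to the quantum Hamming bound.

\paragraph*{Techniques}
We use Gaussian random codes (cf.~\cite{hsw}). As in~\cite{mtw}, matrix concentration yields an approximate isometry, whose polar part gives the decoder. To treat general channels with a leak, we prove an embedding lemma of Johnson--Lindenstrauss type with quantum side information, and we use semidefinite duality to control all jamming strategies by one operator norm. Our tests come from Schur--Weyl duality, as in universal coding~\cite{hayashi}. For classical inputs we combine list decoding with quantum fingerprints~\cite{bcww}. The sender prepares these remotely by a measurement that depends on the message, an idea familiar from zero-error coding~\cite{clmw}.

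\section{Overview of results}\label{sec:results}

\paragraph{Quantum channels}
A \emph{jammed channel} is a pair $\Pi=(\mathcal L_{A\to LC},\mathcal W_{CJ\to B})$ of quantum channels between finite-dimensional systems. The first splits the input into a leak $L$, which goes to the jammer, and an internal system $C$, which does not. The second combines $C$ with the jamming signal $J$. For a channel $\cJ_{L\to J}$ we put
\[
\cN^\cJ_{A\to B}:=\mathcal W\circ\cJ\circ\mathcal L .
\]
In $n$ uses, the jammer obtains all of $L^n$ before it prepares $J^n$. A trivial leak gives the fully quantum arbitrarily varying channels of~\cite{belzig}. If moreover $\mathcal W$ measures $J$, we get an arbitrarily varying quantum channel with finitely many states.

A quantum code of block length $n$ consists of a shared pure state on $A_1B_1$, an isometry $V\colon A_0A_1\to A^nG$, and a decoding channel $\mathcal D_{B^nB_1\to A_0}$. Here $d_{A_0}=M_0$ and $d_{A_1}=d_{B_1}=M_1$. Every encoder has such a dilation $V$, in which $G$ holds the sender's coins, measurement records and remaining memory. We call the code \emph{isometric} if $G$ is trivial.

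The jammer chooses a pure message state $\phi_{A_0Z}$ and keeps $Z$. After the encoding it applies an arbitrary channel $\mathcal F_{ZGL^n\to J^nZ'}$. The dimensions of $Z$ and $Z'$ are finite but unrestricted. The code has \emph{error} at most $\delta$ if there is a fixed state $\sigma_{GL^n}$ such that, for all $\phi$ and $\mathcal F$, the state $\rho_{A_0Z'}$ after decoding satisfies
\begin{equation}\label{eq:error}
\tfrac12\bigl\lVert\rho_{A_0Z'}-\tr_{J^n}\mathcal F(\phi_{A_0Z}\otimes\sigma_{GL^n})\bigr\rVert_1\leq\delta .
\end{equation}
In words, the message arrives intact, and the jammer could have prepared $GL^n$ by itself. If $\mathcal F$ leaves $Z$ untouched, then~\eqref{eq:error} says that the overall map is close to the identity in diamond norm.

A classical code with $M_0$ messages has isometries $V^m\colon A_1\to A^nG$ and a measurement $\{\Lambda^m\}$ on $B^nB_1$. The jammer gets $m$, $G$ and $L^n$. The error is the largest probability of wrong decoding over all messages and all strategies.

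A rate $r$ is achievable if there are codes with $\liminf\frac1n\log M_0\geq r$ and error tending to zero. The suprema of the achievable rates are denoted by $Q_{E,OJ}(\Pi)$ and $C_{E,OJ}(\Pi)$.

\begin{theorem}\label{thm:capacity}
For every jammed channel $\Pi$,
\[
C_{E,OJ}(\Pi)=2Q_{E,OJ}(\Pi)=\max_\psi\min_\cJ I(R:B)_{\cN^\cJ(\psi)},
\]
where $\psi_{RA}$ ranges over pure states with $R\cong A$, and $\cJ$ over channels from $L$ to $J$. Every rate below capacity is attained with exponentially small error by isometric codes that use maximally entangled states.
\end{theorem}

The converse uses a single memoryless strategy. It therefore applies also to a sender who can keep secrets and to users who share a key.

The proof keeps track of the entanglement. Call $(r_0,r_1)\in[0,\infty)^2$ achievable if there are quantum codes with vanishing error, $\liminf\frac1n\log M_0\geq r_0$ and $\limsup\frac1n\log M_1\leq r_1$. For isometric codes we obtain a regularized, worst-case version of the region of the father protocol~\cite{dhw}.

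\begin{proposition}\label{prop:region}
For every jammed channel, the set of pairs achievable by isometric codes is the closure of the set of $(r_0,r_1)\in[0,\infty)^2$ that satisfy
\[
2lr_0\leq\min_\cJ I(R:B^l),\qquad l(r_1-r_0)\geq\max_\cJ H(R|B^l)
\]
for some $l\geq1$ and some pure state $\psi_{RA^l}$. Here $\cJ$ ranges over all channels from $L^l$ to $J^l$, and the entropies refer to $\mathcal W^{\otimes l}\circ\cJ\circ\mathcal L^{\otimes l}(\psi)$.
\end{proposition}

\paragraph{Classical inputs}
Let $\mathcal X$ and $\mathcal S$ be finite alphabets, and let $\omega_{x,s}$ be states of a finite-dimensional system $B$. The channel measures its input in the basis $\{\ket x\}$ and leaks the result in full. The jammer thus gets $m$, $G$ and $x^n$. It chooses $s^n\in\mathcal S^n$, and the receiver obtains $\omega_{x^n,s^n}=\bigotimes_t\omega_{x_t,s_t}$. Commuting states $\omega_{x,s}$ describe a classical channel.

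In this setting we allow a constraint. Fix $p>0$ and a cost $c\colon\mathcal S\to[0,\infty)$ with $c(s_0)=0$ for some $s_0$. The jammer must choose an \emph{admissible} sequence, meaning that $\sum_tc(s_t)\leq pn$. The case $c=0$ is unconstrained. For distributions $P(x)$ and $Q(s|x)$ write $\omega^Q_x=\sum_sQ(s|x)\omega_{x,s}$ and
\[
I(P,Q):=H\Bigl(\sum_xP(x)\omega_x^Q\Bigr)-\sum_xP(x)H(\omega_x^Q).
\]
Call $Q$ feasible for $P$ if $\sum_{x,s}P(x)Q(s|x)c(s)\leq p$, and put
\[
\overline I(P):=\min_{Q\text{ feasible for }P}I(P,Q),\qquad \overline C:=\max_P\overline I(P).
\]
Let $\Cdet$ be the capacity of \emph{deterministic codes}, which consist of one fixed codeword per message and a measurement on $B^n$. For classical channels this is the usual maximal-error capacity, since a randomized decoder can be replaced by its most likely output at the price of doubling the error.

\begin{theorem}\label{thm:threshold}
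Consider a channel with classical inputs as above, and classical codes with $M_1\leq D_n$ at block length $n$, where the $D_n$ are positive integers.
\begin{enumerate}
\item If $D_n/n\to\infty$, the capacity against the omniscient jammer is $\overline C$. At each smaller rate there are codes whose error is $O(n/D_n)+2^{-\Omega(n)}$ for every message, every outcome of the sender's measurement, and every admissible $s^n$.
\item If $D_n/n\to0$, the capacity is $\Cdet$.
\end{enumerate}
\end{theorem}

In the codes of the first part, the sender measures in a basis labeled by $m$ and transmits $m$ together with the outcome $k$. The receiver is left with a pure state $\ket{u_{m,k}}$, and the jammer knows exactly which state this is. It can make a few other pairs $(m',k')$ consistent with the channel output. However, all the states $\ket{u_{m',k'}}$ are nearly orthogonal to the true one, so the receiver can rule them out.

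\paragraph{Application to worst-case errors}
For bit flips, Theorem~\ref{thm:threshold} takes the following form.

\begin{corollary}\label{cor:flips}
Let $0<p<1/2$, and let an omniscient jammer flip at most $pn$ out of $n$ classical bits. With $\log n+\omega(1)$ ebits the capacity is $1-h(p)$. With $\log n-\omega(1)$ ebits it is the optimal rate of binary codes of minimum distance greater than $2\lfloor pn\rfloor$, which is strictly smaller and is zero for $p\geq1/4$.
\end{corollary}

The method needs no product structure. An \emph{error model} is a relation $x\sim y$ between finite sets $\mathcal X$ and $\mathcal Y$ in which each $x$ is related to some $y$. On input $x$, the omniscient jammer selects any output $y\sim x$. Insertions and deletions in a block of $n$ symbols are an example. The fractional packing number of the model is
\[
\alpha^*:=\max\Bigl\{\sum_xw_x:\ w\geq0,\ \sum_{x:\,x\sim y}w_x\leq1\text{ for all }y\Bigr\}.
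\]

\begin{theorem}\label{thm:packing}
Let $0<\delta<1$, and let $M^*(\delta)$ be the largest number of messages of an entanglement-assisted code with error at most $\delta$ for one use of an error model. Then
\[
\Bigl\lfloor\frac{\delta\,\alpha^*}{9(6+\log|\mathcal Y|)^2}\Bigr\rfloor\leq M^*(\delta)\leq\frac{\alpha^*}{1-\delta}.
\]
\end{theorem}

Over large alphabets the codes can be made efficient. By the Singleton bound, an unassisted code of rate $r$ corrects at most a fraction $(1-r)/2$ of worst-case errors. Entanglement essentially doubles this fraction.

\begin{proposition}\label{prop:efficient}
Let $0<r<1$ and $0<\Delta<1-r$. There are a finite alphabet and an infinite family of entanglement-assisted codes over it, carrying $(r-o(1))n$ symbols, that correct $(1-r-\Delta)n$ symbol errors of an omniscient jammer with error $O(1/n)$. The codes use a maximally entangled state of polynomial dimension, and encoding and decoding take quantum polynomial time.
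\end{proposition}

In general the error cannot be made exactly zero. Suppose that $x\in\mathbb Z_5$ and that the jammer chooses $y\in\{x,x+1\}$ in each use. Then $\overline C=\log(5/2)$, whereas the entanglement-assisted zero-error capacity obeys the Lov\'asz bound $\log\sqrt5$~\cite{beigi}.

\paragraph{Related work}
With non-signaling correlations, $\lfloor\alpha^*\rfloor$ messages can be sent with zero error~\cite{clmw}. Theorem~\ref{thm:packing} shows that entanglement comes close to this once a small worst-case error is accepted. Entanglement is used against a jammer under the average error criterion in~\cite{ns}, and it increases the capacity of some classical channels with state information at the sender~\cite{yj}. An adversary who knows the full quantum state appears in the Byzantine agreement protocol of~\cite{bh}.

\section{Notation}\label{sec:notation}

We write $\norm\cdot$ for the operator norm and the Euclidean norm, $\tau$ for the maximally mixed state, and $\Phi^+$ for the standard maximally entangled state. A vector and its rank-one operator share a symbol, and subscripts denote marginals. Identity factors are often omitted. The logarithm $\log$ is binary, and $\poly(n)$ stands for a polynomial that depends only on the single-use dimensions and alphabets.

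\subsection{Random matrices}

We need two results from~\cite[Theorems 4.1.1 and 5.1.1]{tropp}. Let $X=\sum_ig_iX_i$, with fixed complex $d_1\times d_2$ matrices $X_i$ and independent real standard normal variables $g_i$. Then
\begin{equation}\label{eq:gauss}
\EE\norm X\leq\sqrt{2\ln(d_1+d_2)\max\{\norm{\EE XX^\dagger},\norm{\EE X^\dagger X}\}}.
\end{equation}
Next, let $0\leq T_i\leq I$ be independent random $d\times d$ matrices with $\norm{\sum_i\EE T_i}\leq\mu\leq K$. Then
\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\Bigl\lVert\sum_iT_i\Bigr\rVert\geq K\Bigr]\leq d\,(e\mu/K)^K .
\end{equation}

Our embedding lemma says that a random map on one tensor factor nearly preserves all inner products in a subspace of a bipartite system. The required target dimension is governed by a partial trace and can be much smaller than the dimension of the subspace.

\begin{lemma}\label{lem:embed}
Let $\Gamma\colon S\to\mathbb C^M$ have independent real normal entries of mean zero and variance $1/M$. Let $Y\colon\mathcal H\to S\otimes\mathcal K$ satisfy $\norm Y\leq1$ and $\norm{\tr_SYY^\dagger}\leq\beta M$, where $M^{-2}\leq\beta\leq1$. Then
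\[
\EE\norm{Y^\dagger\Gamma^\dagger\Gamma Y-Y^\dagger Y}\leq8\ln(2Md_{\mathcal H}d_{\mathcal K})\sqrt\beta .
\]
\end{lemma}

\begin{lemma}\label{lem:iso}
Let $\Sigma$ be a state on $\mathbb C^d$ with $\norm\Sigma\leq\mu\leq1/N$, and let $\mathsf G$ be a $d\times N$ matrix with independent real standard normal entries. Then $\EE\norm{\mathsf G^\dagger\Sigma\mathsf G-I}\leq4\ln(2dN)\sqrt{N\mu}$.
\end{lemma}

Both lemmas are proved in the appendix.

\subsection{Permutation symmetry}

Let $\sP_\lambda$ be the projectors onto the isotypic components of the permutation action on $(\mathbb C^d)^{\otimes n}$. They are indexed by the $\poly(n)$ partitions $\lambda$ of $n$ into at most $d$ parts, and they span the center of the algebra generated by the permutations. We write $H(\lambda)$ for the Shannon entropy of $\lambda/n$. The following estimates are standard~\cite[Chapter 6]{harrow}:
\begin{equation}\label{eq:dim}
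\frac{2^{nH(\lambda)}}{\poly(n)}\leq\tr\sP_\lambda\leq\poly(n)\,2^{nH(\lambda)},\qquad
\tr[\sP_\lambda\sigma^{\otimes n}]\leq\poly(n)\,2^{-nD(\lambda/n\Vert\operatorname{spec}\sigma)}.
\end{equation}
By Pinsker's inequality and uniform continuity of the entropy, each fixed $\Delta>0$ therefore satisfies
\begin{equation}\label{eq:spec}
\sum_{\lambda:\,|H(\lambda)-H(\sigma)|>\Delta}\tr[\sP_\lambda\sigma^{\otimes n}]\leq2^{-\Omega(n)}\quad\text{uniformly in the state }\sigma .
\end{equation}

We also use the de Finetti reduction of Fawzi and Renner~\cite[Lemma 3.1]{fr}. It states that a purification of $\sigma_D^{\otimes n}$ in the symmetric subspace of $(DE)^{\otimes n}$ is at most $\poly(n)\int\phi_{DE}^{\otimes n}\,d\phi$, for some probability measure on purifications $\phi$ of $\sigma_D$. The Choi state of a permutation-covariant channel $\cJ_n$ from $L^n$ to $J^n$ has marginal $\tau_L^{\otimes n}$, and its canonical purification is symmetric. Applying the reduction and tracing out the purifying systems, we obtain a probability measure on channels $\cJ_{L\to J}$ such that
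\begin{equation}\label{eq:definetti}
\poly(n)\int\cJ^{\otimes n}\,d\cJ-\cJ_n\quad\text{is completely positive.}
\end{equation}

\section{Quantum channels}\label{sec:quantum}

We may include the environment of $\mathcal L$ in $C$ and let $\mathcal W$ discard it. Thus we assume that $\mathcal L$ is given by an isometry $U\colon A\to LC$. We also fix a dilation $W\colon CJ\to BE$ of $\mathcal W$.

\subsection{One-shot coding theorem}

A decoupling bound shows that a random code is good for each fixed strategy. Here the strategy is chosen after the code, from a set far too large for a union bound. The following theorem treats all strategies at once.

\begin{theorem}\label{thm:oneshot}
Let $\psi_{RA}$ be a pure state with $\norm{\psi_A}\leq\mu$, let $\eps>0$, and let $T$ be a projector on $RB$ such that
\begin{equation}\label{eq:test}
\norm{\tr_RT}\leq\kappa,\qquad\tr[(I-T)\cN^\cJ(\psi)]\leq\eps\quad\text{for all channels }\cJ_{L\to J}.
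\end{equation}
For positive integers $M_0,M_1$ put $\ell=\ln(2M_0M_1d_{RLCJBE}^2)$ and
\[
\theta=\max\Bigl\{\frac{\kappa M_0}{M_1},\ \mu M_0M_1,\ \frac1{M_1^2}\Bigr\},\qquad\delta=10\sqrt\eps+42\sqrt\ell\,\theta^{1/4}.
\]
If $\delta<1$, there is an isometric quantum code for one use of $\Pi$ with parameters $M_0,M_1$, shared state $\Phi^+_{A_1B_1}$, and error at most $\delta$.
\end{theorem}

\begin{proof}
We repeatedly use the operator inequality
\begin{equation}\label{eq:two}
(X-Y)(X-Y)^\dagger\leq2XX^\dagger+2YY^\dagger .
\end{equation}

\emph{Step 1: smoothing before the jammer acts.}
Let $\ket\chi_{RLC}=U\ket\psi$. Fix a unit vector $\ket j\in J$ and consider the operator $\Theta=\bra jW^\dagger TW\ket j$ on $RC$. It satisfies $0\leq\Theta\leq I$ and $\norm{\tr_R\Theta}\leq\kappa$. The strategy that always prepares $\ket j$ gives $\bra\chi(I-\Theta)\ket\chi\leq\eps$.

Let $T'$ be the spectral projector of $\Theta$ for the interval $[1/2,1]$, so that $T'\leq2\Theta$ and $I-T'\leq2(I-\Theta)$. Put $\ket\xi=T'\ket\chi$ and $\ket\zeta=\ket\chi-\ket\xi$. Since $\proj\xi\leq T'\otimes I_L$ and $\tr_R\chi=U\psi_AU^\dagger$, we get from~\eqref{eq:two} that
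\begin{equation}\label{eq:zeta}
\norm{\tr_RT'}\leq2\kappa,\qquad\norm{\ket\zeta}^2\leq2\eps,\qquad\norm{\tr_R\proj\zeta}\leq2\mu+4\kappa .
\end{equation}

\emph{Step 2: one operator for all strategies.}
On linear maps $F\colon L\to J$ define the positive semidefinite quadratic form
\[
f(F)=\norm{(I-T)WF\ket\xi}^2 .
\]
If $\sum_kF_k^\dagger F_k=I$, then~\eqref{eq:test}, \eqref{eq:zeta} and the triangle inequality give
\begin{equation}\label{eq:kraus}
\sum_kf(F_k)\leq(\sqrt\eps+\sqrt{2\eps})^2\leq6\eps .
\end{equation}
Write $f(F)=\bra F\hat f\ket F$ with $\ket F=\sum_i\ket i\otimes F\ket i$ and $\hat f\geq0$. Semidefinite duality, in the form used for the min-entropy in~\cite{krs}, states that
\[
\max\{\tr[\hat fX]:X_{LJ}\geq0,\ X_L=I\}=\min\{\tr Y:Y_L\otimes I_J\geq\hat f\}.
\]
The left side is at most $6\eps$ by~\eqref{eq:kraus}. Also $\bra F(Y\otimes I)\ket F=\tr[FY^{\mathsf T}F^\dagger]$. Hence there is a state $\varsigma_L$ with $f(F)\leq6\eps\tr[F\varsigma F^\dagger]$ for every linear map $F$.

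Put $\gamma=\varsigma_L+\xi_L+\tau_L$, which is invertible and has trace at most $3$. Let $\mathcal H$ be the space of linear maps from $L$ to $J$ with the Hilbert--Schmidt norm, and define
\[
\Omega\colon\mathcal H\to RBE,\qquad\Omega(X)=WX\gamma^{-1/2}\ket\xi .
\]
From $\xi_L\leq\gamma$ we get $\norm\Omega\leq1$, and from $\varsigma\leq\gamma$ we get $\norm{(I-T)\Omega}^2\leq6\eps$. The range of $\Omega$ lies in that of the projector $W(T'\otimes I_J)W^\dagger$. This projector therefore dominates $\Omega\Omega^\dagger$, and so $\norm{\tr_R\Omega\Omega^\dagger}\leq2\kappa$. Moreover, $T\Omega\Omega^\dagger T\leq T\otimes I_E$. By~\eqref{eq:two}, the operator $\Omega'=(I-T)\Omega$ thus satisfies
\begin{equation}\label{eq:omega}
\norm{\Omega'}^2\leq\min\{1,6\eps\},\qquad\norm{\tr_R\Omega'\Omega'^\dagger}\leq6\kappa .
\end{equation}

\emph{Step 3: the code.}
Let $\Gamma\colon A_0R\to B_1$ be Gaussian as in Lemma~\ref{lem:embed}, with $S=A_0R$ and $M=M_1$. Put $\beta=6\theta$ and $\eta=28\ell\sqrt\beta$. Both are less than one because $\delta<1$. By~\eqref{eq:test}, \eqref{eq:zeta} and~\eqref{eq:omega}, the lemma applies with this $\beta$ to each of
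\[
Y_1=I_{A_0}\otimes T,\qquad Y_2=I_{A_0}\otimes\Omega',\qquad Y_3=I_{A_0}\otimes\ket\zeta .
\]
The side systems $\mathcal K$ are $B$, $BE$ and $LC$, and in each case the bound is at most $8\ell\sqrt\beta$.

Define $\widetilde V\colon A_0A_1\to A$ by $\widetilde V\ket a\ket b=\sqrt{M_1}\bra b\Gamma(\ket a\otimes\ket\psi)$. For every $\phi_{A_0Z}$ we then have
\begin{equation}\label{eq:encode}
\widetilde V(\ket\phi\otimes\ket{\Phi^+})=\Gamma(\ket\phi\otimes\ket\psi).
\end{equation}
We can write $\widetilde V=\Psi\mathsf G$, where $\Psi\colon R\to A$ maps $\ket i$ to $\braket{i|\psi}$ and $\mathsf G$ is a standard Gaussian matrix with $M_0M_1$ columns. As $\Psi\Psi^\dagger=\psi_A$, Lemma~\ref{lem:iso} with $\Sigma=\Psi^\dagger\Psi$ gives $\EE\norm{\widetilde V^\dagger\widetilde V-I}\leq4\ell\sqrt\beta$.

The four expectations sum to at most $\eta$. We can therefore fix a realization of $\Gamma$ with
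\begin{equation}\label{eq:good}
\norm{\widetilde V^\dagger\widetilde V-I}\leq\eta,\quad
\norm{Y_1\Gamma^\dagger\Gamma Y_1-Y_1}\leq\eta,\quad
\norm{\Gamma Y_2}^2\leq6\eps+\eta,\quad
\norm{\Gamma Y_3}^2\leq2\eps+\eta .
\end{equation}
Polar decomposition gives an isometry $V$ with $\norm{V-\widetilde V}\leq\eta$. This is the encoder. It also gives a partial isometry $\mathsf D\colon A_0RB\to B_1B$ with $\mathsf D^\dagger\mathsf D=Y_1$ and $\norm{\Gamma Y_1-\mathsf D}\leq\eta$. With a large enough auxiliary system $B'$, choose an isometry $\widehat{\mathsf D}\colon B_1B\to A_0RBB'$ such that $\widehat{\mathsf D}\mathsf D=Y_1\otimes\ket0_{B'}$. The decoder applies $\widehat{\mathsf D}$ and keeps $A_0$.

\emph{Step 4: the error.}
Let $\ket\phi=\sum_a\ket a_{A_0}\ket{\phi_a}_Z$ be any message state. By enlarging $Z'$ we may assume that the jammer applies an isometry $F\colon ZL\to JZ'$. The maps $F_{az}=\bra z_{Z'}F\ket{\phi_a}_Z$ from $L$ to $J$ satisfy $\sum_{a,z}F_{az}^\dagger F_{az}=I$. Consider
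\[
\ket w:=WF(\ket\phi\otimes\ket\xi)=\sum_{a,z}\ket a\ket z\otimes\Omega(F_{az}\gamma^{1/2}).
\]
This vector has norm at most one. It is the image under $I_{A_0Z'}\otimes\Omega$ of a vector of squared norm $\tr\gamma\leq3$. By~\eqref{eq:good} and~\eqref{eq:kraus},
\[
\norm{\Gamma(I-T)\ket w}^2\leq18\eps+3\eta,\qquad\norm{(I-T)\ket w}^2\leq6\eps .
\]
Write $\approx_t$ for Euclidean distance at most $t$. The map $\Gamma$ acts on different systems than $U$, $F$ and $W$. By~\eqref{eq:encode} and~\eqref{eq:good}, the state before decoding satisfies
\begin{align*}
WFUV(\ket\phi\otimes\ket{\Phi^+})
&\approx_\eta WF\,\Gamma(\ket\phi\otimes\ket\chi)
\approx_{\sqrt{2\eps+\eta}}\Gamma\ket w\\
&\approx_{\sqrt{18\eps+3\eta}}\Gamma T\ket w
\approx_\eta\mathsf D\ket w .
\end{align*}
The decoding isometry maps $\mathsf D\ket w$ to $T\ket w\otimes\ket0$, and
\[
T\ket w\approx_{\sqrt{6\eps}}\ket w\approx_{\sqrt{2\eps}}WF(\ket\phi\otimes\ket\chi).
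\]
The marginal of the last vector on $A_0Z'$ is the ideal state in~\eqref{eq:error} with $\sigma=\chi_L$. The trace distance of two pure states is at most the Euclidean distance of their vectors. Adding the six terms, the error is at most $10\sqrt\eps+5\sqrt\eta\leq\delta$.
\end{proof}

\subsection{Achievability}

We first construct the projector required by Theorem~\ref{thm:oneshot}.

\begin{lemma}\label{lem:projector}
Let $\psi_{RA}$ be pure, let $\overline H=\max_\cJ H(R|B)_{\cN^\cJ(\psi)}$, and let $\Delta>0$. There are projectors $T$ on $R^nB^n$ with $\norm{\tr_{R^n}T}\leq\poly(n)2^{n(\overline H+2\Delta)}$ such that, uniformly over all channels $\cJ_n$ from $L^n$ to $J^n$,
\[
\tr\bigl[(I-T)\,\mathcal W^{\otimes n}\circ\cJ_n\circ\mathcal L^{\otimes n}(\psi^{\otimes n})\bigr]\leq2^{-\Omega(n)} .
\]
\end{lemma}

\begin{proof}
The projectors $\sP_\lambda^B$ on $B^n$ commute with the permutations of $(RB)^n$, and hence with the projectors $\sP_\nu^{RB}$. Define
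\[
T=\sum_{\nu,\lambda:\ H(\nu)-H(\lambda)\leq\overline H+2\Delta}\sP_\nu^{RB}\sP_\lambda^B .
\]
The operator $\tr_{R^n}\sP_\nu^{RB}$ is positive semidefinite, is a linear combination of permutations of $B^n$, and commutes with all of them. It thus equals $\sum_\lambda a_{\nu\lambda}\sP^B_\lambda$ with $a_{\nu\lambda}\geq0$. Taking the trace gives $a_{\nu\lambda}\leq\tr\sP_\nu^{RB}/\tr\sP_\lambda^B$. The bound on $\tr_{R^n}T$ now follows from~\eqref{eq:dim}.

If $\cJ_n=\cJ^{\otimes n}$, the second claim follows by applying~\eqref{eq:spec} to $\cN^\cJ(\psi)$ and to its marginal on $B$. For general $\cJ_n$, the probability in question is unchanged when $\cJ_n$ is averaged over simultaneous permutations of its inputs and outputs, because $T$ is permutation invariant. By~\eqref{eq:definetti} it is then at most $\poly(n)$ times its largest value on tensor powers.
\end{proof}

\begin{lemma}\label{lem:direct}
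Let $\psi$ and $\overline H$ be as in Lemma~\ref{lem:projector}. If
\[
0\leq r_0<\tfrac12\min_\cJ I(R:B)_{\cN^\cJ(\psi)}\qquad\text{and}\qquad r_1>\max\{0,r_0+\overline H\},
\]
then $(r_0,r_1)$ is achievable with exponentially small error by isometric codes that use maximally entangled states.
\end{lemma}

\begin{proof}
Write $H=H(A)_\psi$. The minimum above equals $H-\overline H$ and is at most $2H$. Hence $\max\{0,r_0+\overline H\}<H-r_0$. After decreasing $r_1$ if necessary, we can choose $\Delta>0$ with
\[
r_1>0,\qquad r_1>r_0+\overline H+2\Delta,\qquad r_0+r_1<H-\Delta .
\]
Project $\psi^{\otimes n}$ onto the eigenvalues of $\psi_A^{\otimes n}$ that are at most $2^{-n(H-\Delta)}$, and normalize. By Hoeffding's inequality the resulting state is exponentially close to $\psi^{\otimes n}$. For large $n$ its marginal on $A^n$ has norm at most $\mu=2^{1-n(H-\Delta)}$.

Apply Theorem~\ref{thm:oneshot} to $n$ uses of $\Pi$, with this state, the projector of Lemma~\ref{lem:projector}, $M_0=\lceil2^{nr_0}\rceil$ and $M_1=\lfloor2^{nr_1}\rfloor$. Both $\eps$ and $\theta$ are exponentially small, while $\ell=O(n)$.
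\end{proof}

A quantum code also gives a classical code with $M_0^2$ messages and the same error, by superdense coding. The users share an additional state $\Phi^+_{A_0Z}$, with $Z$ at the receiver, and the sender applies a Weyl unitary to $A_0$ before $V$. For each message, any strategy of the jammer is an instance of~\eqref{eq:error} that leaves $Z$ untouched. The new code is isometric if the old one is. Together with Lemma~\ref{lem:direct} this shows
\begin{equation}\label{eq:lower}
C_{E,OJ}(\Pi)\geq2Q_{E,OJ}(\Pi)\geq\max_\psi\min_\cJ I(R:B)_{\cN^\cJ(\psi)} .
\end{equation}

\subsection{Converse}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
The jammer may discard $m$ and $G$ and apply $\cJ^{\otimes n}$. The converse for a known channel~\cite{bsst} then gives
\[
C_{E,OJ}(\Pi)\leq\min_\cJ\max_\psi I(R:B)_{\cN^\cJ(\psi)}.
\]
The mutual information is continuous, concave in $\psi_A$ and convex in the channel~\cite{wilde}, and $\cN^\cJ$ is affine in $\cJ$. By the minimax theorem the upper bound matches~\eqref{eq:lower}.
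\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
Pairs with $r_0=0$ belong to both sets trivially. For the others, achievability follows from Lemma~\ref{lem:direct} applied to blocks of $l$ uses, since the achievable set is closed. Left-over uses receive a fixed pure input.

Conversely, take a sequence of isometric codes with vanishing error, and note that $\log M_0\leq n\log d_A$. Encode half of $\Phi^+_{A_0R_0}$. The result is a pure state on $RA^n$, where $R=R_0B_1$, and $R_0$ is independent of $B_1$. Uniformly over all strategies from $L^n$ to $J^n$, data processing and the Fannes inequality give
\[
I(R:B^n)\geq I(R_0:B^n|B_1)=I(R_0:B^nB_1)\geq2\log M_0-o(n).
\]
As $H(R)\leq\log(M_0M_1)$, it follows that $H(R|B^n)\leq\log M_1-\log M_0+o(n)$. Up to $o(n)$, these are the two inequalities with $l=n$.
\end{proof}

\section{Classical inputs}\label{sec:classical}

\subsection{One-shot coding theorem}

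The next lemma turns a list code into an entanglement-assisted code. For a classical channel, $T_{m,k}$ can be taken as the indicator of the outputs whose list contains $(m,k)$, and $K$ is then the list size.

\begin{lemma}\label{lem:list}
Let $M_1\geq2$. For $m\in\{1,\dots,M_0\}$ and $k\in\{1,\dots,M_1\}$, let $x_{m,k}$ be a classical input and $0\leq T_{m,k}\leq I$ an operator on the output. Suppose that $\sum_{m,k}T_{m,k}\leq KI$, and that $\tr[T_{m,k}\omega]\geq1-\eps$ for every output state $\omega$ that the jammer can produce from $x_{m,k}$. Then there is a code with $M_0$ messages that uses a maximally entangled state of Schmidt rank $M_1$ and has error at most
\[
2\eps+\frac{8K\ln(M_0M_1)}{M_1-1}.
\]
The bound holds conditionally on each message and each outcome of the sender's measurement.
\end{lemma}

\begin{proof}
Put $N=M_0M_1$ and $t=2\ln N/(M_1-1)$. For each $m$, choose an independent Haar-random orthonormal basis $\{\ket{u_{m,k}}\}_k$ of $\mathbb C^{M_1}$. Two vectors from different bases have squared overlap greater than $t$ with probability $\max\{0,1-t\}^{M_1-1}\leq N^{-2}$. There are fewer than $N^2$ pairs, so we can fix bases in which any two vectors with different labels have squared overlap at most $t$.

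To send $m$, the sender measures $A_1$ in the complex conjugate of the $m$-th basis. On outcome $k$ the input is $x_{m,k}$, and $G$ holds $k$. Conditionally on $(m,k)$, the receiver has a state $\omega\otimes u_{m,k}$, where $\omega$ is chosen by the jammer.

Let $S_{m,k}=T_{m,k}\otimes u_{m,k}$ and $S=\sum_{m,k}S_{m,k}$. The receiver performs the measurement $\{S^{-1/2}S_{m,k}S^{-1/2}\}$, completed arbitrarily, and reports the first label. The Hayashi--Nagaoka inequality~\cite[Lemma 2]{hn} states that
\[
I-S^{-1/2}S_{m,k}S^{-1/2}\leq2(I-S_{m,k})+4(S-S_{m,k}).
\]
The error is therefore at most
\[
2\eps+4\sum_{(m',k')\neq(m,k)}\tr[T_{m',k'}\omega]\,\lvert\braket{u_{m',k'}|u_{m,k}}\rvert^2\leq2\eps+4Kt.\qedhere
\]
\end{proof}

\subsection{Achievability}

The function $\overline I$ is continuous. Indeed, a $Q$ that is feasible for $P$ becomes feasible for a nearby $P'$ when it is mixed with the point mass at $s_0$, with weight $O(\norm{P-P'}_1)$. Moreover, $I(P,Q)$ is uniformly continuous.

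\begin{lemma}\label{lem:cq-direct}
Let $0\leq r<\overline C$ and $D_n/n\to\infty$. There are codes with $M_0=\lceil2^{nr}\rceil$, $M_1\leq D_n$ and error $O(n/D_n)+2^{-\Omega(n)}$, conditionally on each message and each outcome of the sender's measurement.
\end{lemma}

\begin{proof}
Choose $\Delta>0$ with $r+6\Delta<\overline C$. Let $P=P_n$ be types that converge to a maximizer of $\overline I$ and have the same support as that maximizer. For large $n$ we have $\overline I(P)\geq r+6\Delta$. Below, $a$ runs over the support of $P$.

For $x^n$ of type $P$, let $\sP^{(a)}_{\nu_a}$ be the isotypic projectors on the output systems at the $nP(a)$ positions where $x_t=a$. They commute with each other and with the projectors $\sP_\lambda$ on $B^n$. Define the projector
\[
T_{x^n}=\sum_{\lambda,(\nu_a):\ H(\lambda)-\sum_aP(a)H(\nu_a)\geq r+4\Delta}\sP_\lambda\prod_a\sP^{(a)}_{\nu_a}.
\]

We first show that it accepts every jammed output. Let $s^n$ be admissible. Its conditional type $Q$ given $x^n$ is feasible for $P$. Since $T_{x^n}$ is invariant under the permutations that fix $x^n$, we may replace $s^n$ by a uniformly random sequence of the same conditional type. This distribution is at most $\poly(n)\prod_tQ(s_t|x_t)$. Up to a polynomial factor, it thus suffices to bound the rejection probability in the state $\bigotimes_t\omega^Q_{x_t}$.

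In that state, \eqref{eq:spec} shows that each $H(\nu_a)$ is within $\Delta$ of $H(\omega_a^Q)$, except with exponentially small probability. Permutation invariance of $\sP_\lambda$ gives
\[
\tr\Bigl[\sP_\lambda\bigotimes_t\omega^Q_{x_t}\Bigr]\leq\poly(n)\tr[\sP_\lambda\overline\omega^{\otimes n}],\qquad\overline\omega=\sum_aP(a)\omega_a^Q .
\]
Hence $H(\lambda)$ is likewise within $\Delta$ of $H(\overline\omega)$. Since $I(P,Q)\geq r+6\Delta$, we obtain, uniformly in $x^n$ and admissible $s^n$,
\begin{equation}\label{eq:accept}
\tr[(I-T_{x^n})\omega_{x^n,s^n}]\leq2^{-\Omega(n)} .
\end{equation}

Now let $X^n$ be uniform on the type class of $P$. The operator $\EE T_{X^n}$ is a linear combination of permutations and commutes with all of them, so it equals $\sum_\lambda b_\lambda\sP_\lambda$. By~\eqref{eq:dim},
\[
b_\lambda=\frac{\tr[T_{x^n}\sP_\lambda]}{\tr\sP_\lambda}\leq\sum_{(\nu_a)}\frac{\prod_a\tr\sP^{(a)}_{\nu_a}}{\tr\sP_\lambda}\leq\poly(n)\,2^{-n(r+4\Delta)} .
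\]
Here the sum is over the tuples that occur with $\lambda$ in $T_{x^n}$, and each $\tr\sP^{(a)}_{\nu_a}$ is taken on its own $nP(a)$ systems.

Put $M_1=\min\{D_n,\lfloor2^{n\Delta}\rfloor\}$ and draw $M_0M_1$ codewords independently from the type class. For large $n$, the expected sum of their projectors has norm at most $2^{-n\Delta}$. For the constant $K=3+(\log d_B)/\Delta$, the bound~\eqref{eq:chernoff} is at most $d_B^n2^{-n\Delta K}<1$. Some choice of codewords therefore satisfies the hypotheses of Lemma~\ref{lem:list}, with $\eps$ given by~\eqref{eq:accept}. As $\ln(M_0M_1)=O(n)$, the claim follows.
\end{proof}

\subsection{Converse}

\begin{lemma}\label{lem:cq-converse}
No rate above $\overline C$ is achievable, whatever the amount of entanglement.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1$. For each type $P$, take a minimizer in the definition of $\overline I(P)$ and mix it with the point mass at $s_0$, giving the latter weight $\gamma$. Call the result $Q_P$. On an input $x^n$ of type $P$, let the jammer draw the $s_t$ independently from $Q_P(\cdot|x_t)$.

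The expected total cost is at most $(1-\gamma)pn$. By Chebyshev's inequality the sequence is inadmissible with probability $O(1/n)$, uniformly in $x^n$. Replacing it by $(s_0,\dots,s_0)$ in that event gives a valid strategy. Codes with vanishing error therefore also have vanishing error under the unmodified strategy, which we now analyze.

Let the message $M$ be uniform, and let $\widehat P$ be the type of the input $X^n$. The system $B_1$ is independent of $M$, and $B^n$ is generated from $X^n$ alone. Fano's inequality and data processing give
\begin{align*}
(1-o(1))\log M_0-1&\leq I(M:B^nB_1)=I(M:B^n|B_1)\leq I(X^n:B^n)\\
&\leq H(\widehat P)+I(X^n:B^n|\widehat P)\leq O(\log n)+n\max_PI(P,Q_P).
\end{align*}
The last step uses subadditivity and concavity of the entropy. The maximum is at most $\overline C$ plus a term that tends to zero with $\gamma$, uniformly in $n$.
\end{proof}

\begin{lemma}\label{lem:small}
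Let $0<\gamma\leq1$. If there is a code with parameters $M_0,M_1$ and error at most $\delta$, then there is a deterministic code of the same block length with at least $M_0(\gamma/3)^{2M_1}$ messages and error at most $\delta+\gamma$.
\end{lemma}

\begin{proof}
Let the jammer measure $G$ in a fixed basis. The encoded state on $A^nGB_1$ is pure. Given $m$, the input $x^n$ and the outcome on $G$, the system $B_1$ is thus in a pure state known to the jammer, who can choose the worst admissible $s^n$ for these data. On average over $x^n$ and the outcome, the error is at most $\delta$. Hence for each $m$ there are a word $x_m^n$ and a unit vector $v_m\in\mathbb C^{M_1}$ with
\[
\tr[\Lambda^m(\omega_{x_m^n,s^n}\otimes v_m)]\geq1-\delta\quad\text{for all admissible }s^n .
\]
The unit sphere of $\mathbb C^{M_1}$ has a $\gamma$-net of at most $(3/\gamma)^{2M_1}$ points. Some point $v$ of the net is within $\gamma$ of $v_m$ for a fraction at least $(\gamma/3)^{2M_1}$ of the messages. Keep these messages, with codewords $x_m^n$ and decoding operators $\bra v\Lambda^m\ket v$. Each success probability drops by at most $\gamma$.
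\end{proof}

Lemmas~\ref{lem:cq-direct} and~\ref{lem:cq-converse} prove the first part of Theorem~\ref{thm:threshold}. For the second part, apply Lemma~\ref{lem:small} with $\gamma=D_n/n\to0$. The loss in rate is at most $2\gamma\log(3/\gamma)\to0$, so the capacity is at most $\Cdet$. Equality holds because deterministic codes are codes with $M_1=1$.

\section{Worst-case errors}\label{sec:worst}

\begin{proof}[Proof of Corollary~\ref{cor:flips}]
Take $\mathcal X=\mathcal S=\{0,1\}$, output $x\oplus s$ and cost $c(s)=s$. Then $\overline I(P)$ is the binary rate-distortion function $\max\{0,H(P)-h(p)\}$, so $\overline C=1-h(p)$. A deterministic code can have error below $1/2$ if and only if the Hamming balls of radius $\lfloor pn\rfloor$ around its codewords are disjoint. This identifies $\Cdet$. For $p<1/4$ the Elias bound gives
\[
\Cdet\leq1-h\bigl(\tfrac12(1-\sqrt{1-4p})\bigr)<1-h(p),
\]
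and for $p\geq1/4$ the Plotkin bound gives $\Cdet=0$~\cite{ms}. The claim follows from Theorem~\ref{thm:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Put $K=6+\log|\mathcal Y|$, $M_1=\lceil8K^2/\delta\rceil+1\leq9K^2/\delta$ and $M_0=\lfloor\alpha^*/M_1\rfloor$. For the lower bound we may assume $M_0\geq1$. Draw $M_0M_1$ inputs independently from $w/\alpha^*$, where $w$ is an optimal packing, and let $T_x=\sum_{y:\,x\sim y}\proj y$. The expected sum of the chosen projectors is at most $I$. By~\eqref{eq:chernoff}, the sum has norm at least $K$ with probability at most $|\mathcal Y|2^{-K}<1$. Since $M_0M_1\leq\alpha^*\leq|\mathcal Y|$, Lemma~\ref{lem:list} with $\eps=0$ gives a code with error at most $8K^2/(M_1-1)\leq\delta$.

For the upper bound, linear programming duality gives weights $v_y\geq0$ with $\sum_yv_y=\alpha^*$ and $\sum_{y:\,x\sim y}v_y\geq1$ for all $x$. Let the jammer choose $y\sim x$ with probability proportional to $v_y$. This probability is at most $v_y$. Let $\rho^{m,x}$ be the subnormalized state of $B_1$ when the message is $m$ and the input is $x$, so that $\sum_x\rho^{m,x}=\rho_{B_1}$ for every $m$. With $\Lambda^{m,y}=\bra y\Lambda^m\ket y$ we get
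\[
(1-\delta)M_0\leq\sum_{m,x,y}v_y\tr[\Lambda^{m,y}\rho^{m,x}]=\sum_yv_y\sum_m\tr[\Lambda^{m,y}\rho_{B_1}]=\alpha^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
Guruswami and Rudra~\cite{gr} give an infinite family of codes $\mathcal C$ of rate at least $r$, over an alphabet independent of $n$, that can be constructed, encoded and list decoded from $(1-r-\Delta)n$ errors in polynomial time. Let $K$ be a polynomial bound on the list size. Choose a prime $q\in[K^2n^4,2K^2n^4]$, and let $l=O(n)$ be the largest integer with $q^{l+1}\leq|\mathcal C|$. Label $q^{l+1}$ of the codewords by the pairs $(m,k)\in\mathbb F_q^l\times\mathbb F_q$.

In place of random bases we use polynomial phases (cf.~\cite{krsw}),
\[
\ket{u_{m,k}}=\frac1{\sqrt q}\sum_{z\in\mathbb F_q}\exp\Bigl(\frac{2\pi i}q\Bigl(kz+\sum_{j=1}^lm_jz^{j+1}\Bigr)\Bigr)\ket z .
\]
For each $m$ these vectors form an orthonormal basis. Weil's bound~\cite[Theorem 5.38]{ln} states that $|\sum_z e^{2\pi ig(z)/q}|\leq(\deg g-1)\sqrt q$ for polynomials $g$ with $1\leq\deg g<q$. Vectors with different labels thus have overlap at most $l/\sqrt q$.

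The sender proceeds as in Lemma~\ref{lem:list}. The receiver computes the list of labeled codewords, tests the corresponding projectors $u_{m',k'}$ in turn, and stops at the first one that accepts. Let $u$ be the true state and let $u_1,\dots,u_j$ be tested before it. A telescoping sum gives
\[
\norm{\ket u-(I-u_j)\cdots(I-u_1)\ket u}\leq\sum_{i=1}^j\lvert\braket{u_i|u}\rvert\leq Kl/\sqrt q .
\]
The error is therefore at most $2Kl/\sqrt q=O(1/n)$. The message length is $l\log q\geq\log|\mathcal C|-2\log q$. All measurements are given by explicit matrices of polynomial dimension $q$, so they can be implemented to any inverse-polynomial accuracy in polynomial time.
\end{proof}

\section{Conclusion}

For finite-dimensional channels without cost constraints, the entanglement-assisted capacity against a jammer does not depend on the sender's ability to keep secrets. It equals the compound capacity~\eqref{eq:bgw} of the channels that the jammer can produce in a single use. For classical channels, entanglement thereby achieves something that public randomness cannot: about $\log n$ ebits close the gap between unique decoding and list decoding, at the price of a vanishing error probability.

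Several questions remain. Theorem~\ref{thm:threshold} does not cover Schmidt rank $\Theta(n)$, where Lemmas~\ref{lem:list} and~\ref{lem:small} leave room for a trade-off among rate, error and dimension. We have treated cost constraints only for classical input and jamming alphabets. The codes of Theorem~\ref{thm:capacity} are not explicit, and Proposition~\ref{prop:region} is regularized and restricted to isometric codes. Finally, we have assumed throughout that the receiver's half of the entanglement is stored without noise, and it would be useful to know how much noise the threshold at $\log n$ ebits tolerates.

\appendix[Proofs of technical lemmas]

Both proofs start from a standard Gaussian decoupling argument. Let $X$ depend linearly on a centered real Gaussian vector, and let $X'$ be an independent copy. Then $X_\pm=(X\pm X')/\sqrt2$ are again independent copies of $X$, and $X^\dagger X-X'^\dagger X'=X_+^\dagger X_-+X_-^\dagger X_+$. By Jensen's inequality,
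\begin{equation}\label{eq:decouple}
\EE\norm{X^\dagger X-\EE X^\dagger X}\leq\EE\norm{X^\dagger X-X'^\dagger X'}\leq2\,\EE\norm{X'^\dagger X}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $\ell=\ln(2Md_{\mathcal H}d_{\mathcal K})$, which bounds the logarithm in each use of~\eqref{eq:gauss} below. For operators $O$ on $S\otimes\mathcal K$ and $O'$ on $\mathbb C^M\otimes\mathcal K$ we have
\[
\EE\,\Gamma O\Gamma^\dagger=\frac1MI_M\otimes\tr_SO,\qquad\EE\,\Gamma^\dagger O'\Gamma=\frac1MI_S\otimes\tr_MO' .
\]
Let $X=\Gamma Y=\sum_b\ket b\otimes X_b$. Its blocks $X_b\colon\mathcal H\to\mathcal K$ are independent, centered and identically distributed. Let $\widehat X=\sum_b\bra b\otimes X_b$ consist of the same blocks arranged in a row, so that $\widehat X\widehat X^\dagger=\tr_MXX^\dagger$. Then
\begin{align*}
\EE X^\dagger X&=Y^\dagger Y\leq I,&\EE XX^\dagger&=\tfrac1MI_M\otimes\tr_SYY^\dagger\leq\beta I,\\
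\EE\widehat X^\dagger\widehat X&=\tfrac1MI_M\otimes Y^\dagger Y\leq\tfrac1MI,&\EE\widehat X\widehat X^\dagger&=\tr_SYY^\dagger\leq\beta MI .
\end{align*}
Since $M^{-2}\leq\beta\leq1$, \eqref{eq:gauss} gives $\EE\norm X\leq\sqrt{2\ell}$ and $\EE\norm{\widehat X}\leq\sqrt{2\ell\beta M}$.

Now fix $\Gamma$, let $\Gamma'$ be an independent copy, and put $\Xi=Y^\dagger\Gamma'^\dagger X$. Averaging over $\Gamma'$ only,
\begin{align*}
\EE'\,\Xi\Xi^\dagger&=\tfrac1MY^\dagger(I_S\otimes\widehat X\widehat X^\dagger)Y\leq\tfrac1M\norm{\widehat X}^2I,\\
\EE'\,\Xi^\dagger\Xi&=\tfrac1MX^\dagger(I_M\otimes\tr_SYY^\dagger)X\leq\beta\norm X^2I .
\end{align*}
By~\eqref{eq:gauss}, $\EE'\norm\Xi\leq\sqrt{2\ell}\,(\norm{\widehat X}/\sqrt M+\sqrt\beta\norm X)$. Averaging over $\Gamma$ gives $\EE\norm\Xi\leq4\ell\sqrt\beta$, and~\eqref{eq:decouple} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
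Put $\ell=\ln(2dN)$. We have $\EE\,\mathsf G^\dagger\Sigma\mathsf G=I$. By~\eqref{eq:decouple}, applied to $\Sigma^{1/2}\mathsf G$, it suffices to show that $\EE\norm\Xi\leq2\ell\sqrt{N\mu}$, where $\Xi=\mathsf G'^\dagger X$ and $X=\Sigma\mathsf G$. Averaging over $\mathsf G'$ gives
\[
\EE'\,\Xi\Xi^\dagger=\tr[XX^\dagger]\,I\leq N\norm X^2I,\qquad\EE'\,\Xi^\dagger\Xi=NX^\dagger X .
\]
Hence $\EE'\norm\Xi\leq\sqrt{2\ell N}\,\norm X$ by~\eqref{eq:gauss}. Finally, $\EE XX^\dagger=N\Sigma^2\leq\mu I$ and $\EE X^\dagger X=\tr[\Sigma^2]\,I\leq\mu I$, so that $\EE\norm X\leq\sqrt{2\ell\mu}$.
\end{proof}

\end{document}
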